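# Can In-Context Learning Support Curiosity in Temporal Environments? Yes, by Forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

A curious agent should be rewarded for what its observations reveal about the dynamics of its environment. Pretrained sequence models can estimate this Bayesian information gain (BIG) when observations are conditionally independent. For temporal environments, Elmoznino et al. (2026) found a persistent bias and argued that no practical in-context reward converges to BIG. We give such a reward. It compares the model's predictions with and without the beginning of the trajectory, and takes two forward passes. Provided pretraining episodes can start in any state, its expectation never exceeds the information gained, whatever the policy. Under posterior consistency it converges to BIG step by step, and its maximizers become optimal explorers. This requires no masking, mixing, resets or revisited states. For environments in which the agent can recover, we prove a finite-context guarantee. In Bayesian experimental design, that guarantee is minimax optimal among all in-context methods, including the constant. We also prove that the condition on pretraining cannot be dropped, and we extend the analysis to imperfect models and partial observability.

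## 1 Introduction

Can a model that only predicts tell an agent how much the agent has learned? The standard measure of learning is Bayesian information gain (BIG), the mutual information between a new observation and the unknown parameters of the environment (Lindley, 1956). Computing it directly requires a posterior over those parameters. An in-context learner offers only next-state probabilities.

Elmoznino et al. (2026) asked whether these probabilities suffice. They showed that they do, asymptotically, in Bayesian experimental design (BED), where the state has no effect on what happens next. In general Markov environments they met an obstruction. Hiding a state from the model removes evidence about the dynamics, but it also removes knowledge of where the agent was. Their way of separating the two requires mixing dynamics and a model that marginalizes over an unboundedly long gap. They left general environments as the first direction for future work.

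We show that the two effects separate exactly if the model keeps the current state and forgets everything before it. The model then knows where the agent is, and its belief about the dynamics returns to the prior. Our contributions are:

1. We define a *forgetting reward* and prove that its expectation is a lower bound on the information gain of every adaptive policy (Theorem 1).
2. We prove that it converges to BIG in general Bayes-adaptive Markov decision processes (BAMDPs), including continuous and irreversible ones, and that maximizing it is asymptotically optimal (Theorem 2).
3. We bound the information lost with a finite context (Theorem 3) and give a lower bound for all in-context methods, which matches it in BED (Theorem 4).
4. We show that without our condition on pretraining, any method restricted to short gaps needs exponentially many queries (Theorem 5).
5. We bound how far a policy can exploit an imperfect model (Theorem 6) or a hidden state (Theorem 7).

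## 2 Problem Setting and Notation

**Environment.** A parameter $\theta\sim p$ and an independent initial state $s_0\sim\nu$ are drawn once per episode. Then $s_t\sim p_\theta(\cdot\mid s_{t-1},a_{t-1})$. All spaces are standard Borel. The kernels and $\nu$ have jointly measurable densities with respect to a $\sigma$-finite measure $\lambda$. The environment is *BED* if the kernel does not depend on $s_{t-1}$.

A policy chooses actions as functions of the history and a private random seed $U$. To *restart* a policy is to run it from the current state with a new seed and an empty memory. We write
$$\tau_{i:j}=(s_i,a_i,\dots,a_{j-1},s_j),\qquad h_{i:t}=(\tau_{i:t-1},a_{t-1}),\qquad h_t=h_{0:t}.$$
For any segment, define
$$L_\theta(\tau_{i:j})=\prod_{t=i+1}^{j}p_\theta(s_t\mid s_{t-1},a_{t-1}),\qquad \rho(\tau_{i:j})=\int L_\theta(\tau_{i:j})\,p(d\theta),$$
and let $b_{i:j}(d\theta)=L_\theta(\tau_{i:j})\,p(d\theta)/\rho(\tau_{i:j})$. This is the belief of a learner that takes the segment for a whole episode.

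**Intrinsic curiosity objective.** Put $\iota_t=\log[L_\theta(\tau_{0:t})/\rho(\tau_{0:t})]$. The total BIG of a policy $\pi$ over $T$ steps, and its optimum, are
$$G_T(\pi)=\sum_{t=1}^T\mathbb E\,I(s_t;\theta\mid h_t)=I(\theta;U,\tau_{0:T})=\mathbb E\,\iota_T,\qquad \gamma_T=\sup_\pi G_T(\pi).$$
We assume $\gamma_T<\infty$ for all $T$, and call $\gamma_T-G_T(\pi)$ the *regret* of $\pi$.

**In-context learner.** The letter $\rho$ also denotes a pretrained next-state predictor. We use four assumptions:

- **(i)** The dynamics are Markov and stationary given $\theta$, as above.
- **(ii)** $\rho$ is the exact posterior predictive of its pretraining distribution.
- **(iii)** *Exploring starts.* Pretraining episodes begin at a state drawn independently of $\theta$ from a law $\mu$ with positive $\lambda$-density.
- **(iv)** *Posterior consistency.* When some policy $\sigma$, called a *probe*, is run from $\mu$, the infinite trajectory determines $\theta$ almost surely.

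Assumptions (i), (ii) and (iv) correspond to assumptions of Elmoznino et al., who leave the initial law unspecified. We add (iii) and drop their masking and mixing assumptions. Under (i)–(iii), one forward pass on a segment gives
$$\prod_{t=i+1}^j\rho(s_t\mid h_{i:t})=\rho(\tau_{i:j}).\tag{1}$$
Appendix A discusses the assumptions further.

## 3 Prior Work on Intrinsic Curiosity

**Learning progress.** Schmidhuber (1991) proposed rewarding improvements of a world model, and Azar et al. (2019) measured the improvement on a later observation. The closest work to ours is Elmoznino et al. (2026). Their reward $r^{\rm sum}_t$ measures how much masking $s_t$ harms all later predictions. In the limit its mean exceeds BIG by the "abductive" term $I(s_t;s_{t+1}\mid\theta,h_t,a_t)$. They prove that no reward built from finitely many predictions is always unbiased. They also prove that a class of log-ratio rewards can converge to BIG only by using a growing gap.

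**Bayesian information gain.** Other methods approximate BIG with an explicit representation of the posterior, such as a variational distribution (Houthooft et al., 2016) or an ensemble (Joseph et al., 2026). We use a single predictor. Viteri et al. (2026) study when information gain is itself a good exploration criterion. We take it as the target.

**Predictive information.** Bialek et al. (2001) related the mutual information between past and future to parameter learning. Still (2009) and Martius et al. (2013) used that quantity to drive behaviour. For conditionally independent data, information about test outcomes has been used in active learning (Bickford Smith et al., 2023) and in dataset valuation (Chen et al., 2024). With nonadaptive designs in BED, our total reward is a pointwise mutual information of this kind. Differences between long-context and short-context likelihoods also appear in language model evaluation (Fang et al., 2025).

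In a temporal environment our reward is not the mutual information between past and future. That quantity includes dependence carried by the current state, and conditioning on the state discards what the state reveals about $\theta$. Exploring starts avoid both errors.

**Proof techniques.** We use Doob's (1949) martingale approach to consistency and the chain-rule bound on Bayesian excess risk (see Xu and Raginsky, 2022). Theorem 4 uses moment matching, as do Raskhodnikova et al. (2009), Wu and Yang (2016) and Elmoznino et al. The treatment of the long-context model in Theorem 6 follows Barber and Agakov (2003).

## 4 Computing Information Gain by Forgetting

### 4.1 The Forgetting Reward

The agent explores for $T\ge1$ steps, and the trajectory continues to time $N\ge T$. The extra steps are needed only to compute training rewards. They may be sampled from $\rho$, which gives the trajectory the same law. Define
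$$R_{t,N}=\sum_{u=t+1}^N\big[\log\rho(s_u\mid h_u)-\log\rho(s_u\mid h_{t:u})\big]=\log\frac{\rho(\tau_{0:N})}{\rho(\tau_{0:t})\,\rho(\tau_{t:N})},\tag{2}$$
$$r^{\rm fgt}_t=R_{t,N}-R_{t-1,N}.$$
Since $R_{0,N}=0$, the return $\sum_{t=1}^T r_t^{\rm fgt}$ equals $R_{T,N}$. It takes one forward pass on the trajectory and one on its suffix. Obtaining all the stepwise rewards takes $T+1$ passes.

The mechanism is visible after rewriting:
$$r_t^{\rm fgt}=\log\int p_\theta(s_t\mid s_{t-1},a_{t-1})\,b_{t:N}(d\theta)-\log\rho(s_t\mid h_t).\tag{3}$$
The integral equals $\rho(\tau_{t-1:N})/\rho(\tau_{t:N})$. A causal model can therefore score an *earlier* transition under a belief fitted to *later* data, even if the agent never returns to that state.

### 4.2 General BAMDPs

Fix a policy and let $P$ be the law of $(U,\tau_{0:N})$. Let $Q_T$ be its law in the *swapped environment*, where $\theta$ is secretly redrawn from the prior at time $T$ and the state is left unchanged.

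**Theorem 1 (Decomposition of the forgetting reward).** *Under (i)–(iii), for every policy and $T\le N$,*
$$\mathbb E\,R_{T,N}=\mathrm{KL}(P\,\|\,Q_T)=G_T(\pi)-\underbrace{\mathbb E\,\mathrm{KL}(b_{0:N}\,\|\,b_{T:N})}_{\text{residual}}.$$
*In particular, $0\le\mathbb E R_{T,N}\le G_T(\pi)$. Moreover, $\mathbb E\,e^{-R_{T,N}}\le1$ and $\mathbb E\,e^{R_{T,N}-\iota_T}\le1$.*

See Appendix B.1. There is no aleatoric or abductive term. The policy may use everything it has learned to choose later actions that mislead the forgetful model, and it still cannot earn more in expectation than it has learned.

**Theorem 2 (Recovery of BIG in general BAMDPs).** *Assume (i)–(iv).*

*(a) Run any policy for $T$ steps and then restart the probe. For every $1\le t\le T$, as $N\to\infty$,*
$$r_t^{\rm fgt}\longrightarrow\log\frac{p_\theta(s_t\mid s_{t-1},a_{t-1})}{\rho(s_t\mid h_t)}\quad\text{almost surely and in }L^1.$$
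*Consequently, $\mathbb E[r^{\rm fgt}_t\mid h_t]\to I(s_t;\theta\mid h_t)$ in $L^1$.*

*(b) If $\pi_N$ maximizes $\mathbb E R_{T,N}$ over all $N$-step policies up to an error $o(1)$, then $G_T(\pi_N)\to\gamma_T$.*

See Appendix B.2. If one stationary Markov policy satisfies (iv), part (a) applies to its ordinary trajectory. In part (b) the agent need not know a probe. One only has to exist.

Both negative theorems of Elmoznino et al. are compatible with this result. At finite $N$ the residual is generally positive. Their gap theorem concerns ratios in which both terms condition on the whole past, and (2) is not of that form. The two-state chains in their impossibility proof start uniformly, so Theorem 2 covers them.

### 4.3 Finite Contexts

A rate in terms of $\gamma_N$ requires that the agent can return to check what it saw (Appendix B.4). The following condition does not ask for an exact return.

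**Definition 1 (Recoverability).** Let $\delta\in[0,1]$. A BAMDP is *$(D,C,\delta)$-recoverable* if some policy, restarted at any state $s$, stops within $D$ steps at a state whose law $K_\theta(s,\cdot)$ satisfies
$$K_\theta(s,\cdot)\ge\nu/C,\qquad K_\theta(s,\cdot)\le e^{\delta}K_\theta(s',\cdot)\qquad\text{for all }\theta,s,s'.$$

A reset action gives $(1,1,0)$. Appendix A verifies the definition for environments with two-sided density bounds, and for every prior over finite MDPs of bounded diameter.

**Theorem 3 (Regret with a finite context).** *Assume (i)–(iii) and $(D,C,\delta)$-recoverability, and let $k=\lfloor N/(T+D)\rfloor\ge1$. Every policy $\hat\pi$ that maximizes $\mathbb E R_{T,N}$ up to $\eta$ satisfies*
$$\gamma_T-G_T(\hat\pi)\le\frac{C\gamma_N}{k}+\delta(\gamma_T+2)+\eta.$$
*In BED the bound holds with $(D,C,\delta)=(0,1,0)$.*

See Appendix B.3. With a reset action the regret is about $T\gamma_N/N$, and the sizes of the state and parameter spaces matter only through $\gamma_N$. When information grows slowly, the agent is also near-optimal over the *whole* episode, so no extra steps are needed.

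**Corollary 3.1 (Whole-episode optimality).** *Assume (i)–(iii) and recoverability for every $\delta\in(0,1]$ with a common $C$. Suppose $\gamma_{\lfloor N/m\rfloor}/\gamma_N\to1$ for each integer $m\ge 1$, as when $\gamma_N\sim c(\log N)^\alpha$. Then there is a choice $T=T(N)$ such that policies $\pi_N$ maximizing $\mathbb E R_{T,N}$ up to $o(\gamma_N)$ have $G_N(\pi_N)/\gamma_N\to1$.*

### 4.4 Limits on In-Context Methods

An *$N$-context method* is any randomized rule that outputs a policy after seeing all of $\rho$'s predictions on sequences of at most $N$ transitions. It may use masks, counterfactual contexts and unlimited computation.

**Theorem 4 (Minimax regret).** *For every $T\le N$, $\Gamma>0$ and $\epsilon>0$, there is a finite family of finite BED environments with $\gamma_N\le\Gamma$ on which every $N$-context method has worst-case expected regret at least $(1-\epsilon)\Gamma T/N$.*

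See Appendix B.4. Suppose $T$ divides $N$. By Theorems 3 and 4, the minimax regret over BED environments with $\gamma_N\le\Gamma$ is **exactly $\Gamma T/N$**, and the forgetting reward attains it. Over all BAMDPs with a reset action, the minimax regret lies between $\Gamma T/N$ and $\Gamma/\lfloor N/(T+1)\rfloor$.

We next remove exploring starts. A *$K$-limited query* is an arbitrary context beginning at a fixed initial state, in which every maximal run of masked states either begins at $s_1$ or has length less than $K$. The answer is the exact conditional distribution of the next state, or a report that the context is impossible.

**Theorem 5 (Exploring starts cannot be dropped).** *Let $A,b\ge2$ and $K\ge1$, and let $n$ be a multiple of $b$. There is a distribution over BAMDPs with $A$ actions, $O(AKbn)$ states and a fixed initial state such that:*

*(a) One initial action has BIG $\log b$, the others have BIG $0$, and every policy identifies $\theta$ within $K+2$ steps.*

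*(b) Any algorithm making $q$ queries, all $K$-limited, finds the informative action with probability at most $1/A+q^2b/(2n)$.*

*(c) With exploring starts and $N=K+2$, the reward $r_1^{\rm fgt}$ is exactly unbiased for BIG.*

See Appendix B.5. For fixed $A,K,b$, the number of queries needed is exponential in the number of bits in a state. This holds for all algorithms and all context lengths, even if the prefix may be masked.

### 4.5 Learned Models and Partial Observability

A policy in training visits histories that were rare in pretraining, where a learned model may be wrong. Replace the two terms in the sum (2) by arbitrary normalized predictors:
$$\hat R=\sum_{u=T+1}^N\big[\log\rho_+(s_u\mid h_u)-\log\rho_-(s_u\mid h_{T:u})\big].$$

**Theorem 6 (Robustness to covariate shift).** *Assume (i), (iii) and $p_\theta(\cdot\mid s,a)\le W\mu$ as measures, for all $\theta,s,a$. Fix a policy $\sigma$. Let $\varepsilon$ be the total expected excess log loss of $\rho_-$ over the Bayes predictor on $(N-T)$-step episodes of $\sigma$ started from $\mu$. Put $\beta=W\varepsilon+\sqrt{2W\varepsilon}$. For every $T$-step policy $\pi$ followed by a restart of $\sigma$, and every $\rho_+$,*
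$$\mathbb E\hat R=\mathbb E R_{T,N}-\Delta+E,\qquad |E|\le\beta,$$
*where $\Delta\in[0,\infty]$ is the expected excess log loss of $\rho_+$ on the last $N-T$ steps. In particular, $\mathbb E\hat R\le G_T(\pi)+\beta$.*

See Appendix B.6. If $\sigma$ is the pretraining policy, $\varepsilon$ is an in-distribution error. We may then freeze $\rho_-$ and train $\pi$ and $\rho_+$ jointly to maximize the single objective $\mathbb E\hat R$. An $\eta$-maximizer over a class containing $(\pi^*,\rho)$ gains information at least $\mathbb E^{\pi^*,\sigma}R_{T,N}-2\beta-\eta$.

Finally, suppose the state $x_t$ is hidden and lies in a finite set $\mathcal X$. Let $x_0$ be uniform and independent of $\theta$, and let $(x_t,o_t)\sim p_\theta(\cdot\mid x_{t-1},a_{t-1})$. The policy and the exact Bayesian learner see only actions and observations. Define $R_{T,N}$, $G_T$ and (iv) using these, with the retained suffix being $(a_T,o_{T+1},\dots,o_N)$.

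**Theorem 7 (Partial observability).** *Every policy has $\mathbb E R_{T,N}\le G_T(\pi)+\log|\mathcal X|$. Under (iv), policies maximizing $\mathbb E R_{T,N}$ up to $o(1)$ have regret at most $\log|\mathcal X|+o(1)$ as $N\to\infty$.*

See Appendix B.7. This loss is paid once and does not grow with $T$.

**Summary.** With exploring starts, deleting a prefix gives a lower bound on information gain that becomes exact with long contexts. It is minimax optimal in BED and has essentially the same guarantee in temporal environments with resets. Without exploring starts, no query-efficient method with short gaps works in general.

## 5 Discussion and Future Work

**Pretraining.** The obstacle in temporal environments can be removed through the choice of pretraining data. Exploring starts are easy to arrange with a simulator or a synthetic prior. Random crops of logged trajectories do not provide them in general, because the first state of a crop is correlated with $\theta$.

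**Constants.** The quantities $C$ and $W$ can be large in high dimension. Theorems 1 and 2 do not involve them. We do not know the optimal dependence on $C$ and $D$ in Theorem 3.

**Optimization.** Our results describe the reward and its approximate maximizers. They do not show that policy gradient methods find those maximizers, and we report no experiments.

## Appendix A: Assumptions for Theoretical Results

**Exploring starts.** The term is borrowed from Monte Carlo control (Sutton and Barto, 2018). Under (iii), the first state of a context carries no evidence about $\theta$. Action probabilities cancel in Bayes' rule. The learner's belief after reading $\tau_{i:j}$ is therefore $b_{i:j}$, which gives (1). Every $s_i$ has a law absolutely continuous with respect to $\mu$, so every suffix is a legitimate context. The deployment law $\nu$ may differ from $\mu$.

**Recoverability from density bounds.** Suppose a $D_0$-step policy ends at a state whose $\nu$-density lies in $[c,c']$, with $c>0$, for all $\theta$ and all starting states. Repeat it $m$ times. By coupling, the laws from any two starting states are within $(1-c)^{m-1}$ in total variation after $m-1$ repetitions. After the last repetition their densities differ by at most $c'(1-c)^{m-1}$, and both are at least $c$. Definition 1 holds with
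$$C=1/c,\qquad D=D_0\big\lceil 1+c^{-1}\log(c'/(c\delta))\big\rceil.$$

**Recoverability from bounded diameter.** Suppose there are $S$ states and $A$ actions. Suppose also that each MDP has diameter at most $d$: a policy knowing $\theta$ can reach any state from any other in expected time at most $d$.

We use Theorem 2 of Jaksch et al. (2010). For rewards in $[0,1]$ and any initial state, with probability at least $1-\zeta$, UCRL2 earns in $n>1$ steps at least $n$ times the optimal average reward minus $34dS\sqrt{An\log(n/\zeta)}$.

Draw a target from $\nu'=(\nu+\mathrm{Unif})/2$. Run UCRL2 with reward one at the target and zero elsewhere, stopping on arrival or after $D$ steps. The optimal average reward is at least $1/(d+1)$. Hence the target is reached with probability at least $1-\zeta$ for some $D=\tilde O(d^4S^2A)$, where $\tilde O$ hides logarithms of $d,S,A,1/\zeta$.

Take $\zeta=\delta/(6S)$. Since $\nu'\ge1/(2S)$ pointwise, $K_\theta(s,\cdot)/\nu'\in[1-\delta/3,1+\delta/3]$. Also $(1+\delta/3)/(1-\delta/3)\le e^\delta$. The environment is thus $(D,3,\delta)$-recoverable. Transition counts are sufficient for $\theta$, so $\gamma_N\le S^2A\log(N+1)$. Theorem 3 then gives regret $\epsilon$ with a context length polynomial in $S,A,d,T,1/\epsilon$, for every prior.

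## Appendix B: Proofs for Theoretical Results

Let $\mathcal F_N$ be the $\sigma$-field generated by $(U,\tau_{0:N})$.

### B.1 Proof of Theorem 1

Given $U$ and $s_0$, the actions are functions of earlier states. The density of $s_{1:N}$ is $\rho(\tau_{0:N})$ under $P$ and $\rho(\tau_{0:T})\rho(\tau_{T:N})$ under $Q_T$. The first vanishes wherever the second does. By (2), $R_{T,N}=\log dP/dQ_T$. This gives the first equality and $\mathbb E e^{-R_{T,N}}\le1$.

The conditional law of $\theta$ given $\mathcal F_N$ is $b_{0:N}$. Since $L_\theta(\tau_{0:N})=L_\theta(\tau_{0:T})L_\theta(\tau_{T:N})$,
$$\frac{db_{0:N}}{db_{T:N}}(\theta)=\frac{L_\theta(\tau_{0:T})\,\rho(\tau_{T:N})}{\rho(\tau_{0:N})}=e^{\iota_T-R_{T,N}}.$$
Integrating against $b_{0:N}$ gives
$$\mathbb E[e^{R_{T,N}-\iota_T}\mid\mathcal F_N]\le1,\qquad \mathbb E[\iota_T-R_{T,N}\mid\mathcal F_N]=\mathrm{KL}(b_{0:N}\|b_{T:N}).$$
The information density $\iota_T$ is integrable because $\gamma_T<\infty$. Also
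$$|R_{T,N}|\le R_{T,N}^-+|\iota_T|+(R_{T,N}-\iota_T)^+,\tag{4}$$
where the first and last terms on the right exceed $x>0$ with probability at most $e^{-x}$. All terms are therefore integrable, and taking expectations gives the second equality. ∎

### B.2 Proof of Theorem 2

**Step 1: Change of measure.** Let $P'$ be the true law of $(\theta,U,\tau_{0:\infty})$. Let $Q'$ be the corresponding law in the swapped environment, with the *redrawn* parameter as first coordinate. Call that coordinate $\theta$ under both laws.

Given $(\theta,U,s_0)$, the densities of $s_{1:N}$ under $P'$ and $Q'$ are
$$L_\theta(\tau_{0:T})L_\theta(\tau_{T:N})\qquad\text{and}\qquad\rho(\tau_{0:T})L_\theta(\tau_{T:N}).$$
Their ratio is $e^{\iota_T}$ for every $N\ge T$. Hence $dP'=e^{\iota_T}dQ'$ on infinite trajectories, and $P'\ll Q'$.

**Step 2: Identification.** Under $Q'$, the parameter, the state $s_T$ and the probe's seed are independent. The law of $s_T$ is absolutely continuous with respect to $\mu$. So the law of $(\theta,\tau_{T:\infty})$ is absolutely continuous with respect to the law in (iv). It follows that $\theta$ agrees $Q'$-almost surely with an $\mathcal F_\infty$-measurable variable.

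**Step 3: Martingale convergence.** Fix $0\le t\le T$ and let $Y=L_\theta(\tau_{t:T})/\rho(\tau_{t:T})$. Under $Q'$, $\theta$ is independent of $\tau_{0:T}$, so $Y$ has mean one. Given $\mathcal F_N$, its law is $b_{T:N}$. By Lévy's upward theorem and Step 2,
$$\frac{\rho(\tau_{t:N})}{\rho(\tau_{t:T})\,\rho(\tau_{T:N})}=\mathbb E_{Q'}[Y\mid\mathcal F_N]\longrightarrow Y\qquad Q'\text{-a.s.}$$
By Step 1, $\rho(\tau_{t:N})/\rho(\tau_{T:N})\to L_\theta(\tau_{t:T})$ also holds $P'$-almost surely, and the limit is positive and finite. Dividing the statement for $0$ by the statement for $t$ gives
$$\rho(\tau_{0:N})/\rho(\tau_{t:N})\to L_\theta(\tau_{0:t}),\qquad\text{that is,}\qquad R_{t,N}\to\iota_t.$$

**Step 4: Expectations and policies.** The bound (4), with $t$ in place of $T$, shows that $(R_{t,N})_N$ is uniformly integrable. Thus $r_t^{\rm fgt}\to\iota_t-\iota_{t-1}$ almost surely and in $L^1$. Conditional expectation is an $L^1$ contraction, and $\mathbb E[\iota_t-\iota_{t-1}\mid h_t]=I(s_t;\theta\mid h_t)$. This proves (a).

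For any $T$-step policy $\pi$, Theorem 1 and (a) give
$$G_T(\pi_N)\ge\mathbb E^{\pi_N}R_{T,N}\ge\mathbb E^{\pi,\sigma}R_{T,N}-o(1)\longrightarrow G_T(\pi).$$
Taking the supremum over $\pi$ proves (b). ∎

### B.3 Proof of Theorem 3 and Corollary 3.1

Fix a $T$-step policy $\pi$ and write $G=G_T(\pi)$. The *record* of a run of $\pi$ consists of its seed and its segment, including the starting state. Let $M_\theta^y$ be the law of the record from state $y$. A *round* consists of a recovery followed by a restarted run of $\pi$.

**Step 1: A reference experiment.** Draw $\theta$. Let $X_0$ be the record of a run from $\nu$. Independently given $\theta$, draw another state from $\nu$ and perform $k$ consecutive rounds, with records $X_1,\dots,X_k$. Put $Z_j=(X_1,\dots,X_j)$. The rounds form one policy of at most $N$ steps, so $I(\theta;Z_k)\le\gamma_N$.

Fix $0\le j<k$. Let $Y$ be the starting state of $X_{j+1}$, and let $m(\cdot\mid Z_j,Y)$ be the conditional law of $X_{j+1}$ given $(Z_j,Y)$. Given $(\theta,Z_j)$, the law of $Y$ is at least $\nu/C$. Therefore
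$$\begin{aligned}
I(\theta;X_{j+1}\mid Z_j)&\ge I(\theta;X_{j+1}\mid Z_j,Y)\\
&=\mathbb E\,\mathrm{KL}\big(M_\theta^Y\,\|\,m(\cdot\mid Z_j,Y)\big)\\
&\ge C^{-1}\,\mathbb E\int\mathrm{KL}\big(M_\theta^y\,\|\,m(\cdot\mid Z_j,y)\big)\,\nu(dy)\\
&\ge C^{-1}I(\theta;X_0\mid Z_j).
\end{aligned}$$
The first line holds because $Y$ is a function of $X_{j+1}$. For the last line, the integral is the divergence of the law of $X_0$ given $\theta$ from a forecast that depends only on $Z_j$. Its expectation is minimized when the forecast is the conditional law of $X_0$ given $Z_j$.

By conditional independence,
$$I(\theta;X_0\mid Z_j)=G-I(X_0;Z_j)\ge G-J,\qquad J:=I(X_0;Z_{k-1})\le G.$$
Summing over $j$ and using the chain rule gives
$$J\ge G-C\gamma_N/k.\tag{5}$$

**Step 2: Transfer to a single trajectory.** Let $\pi^+$ run $\pi$, then perform $k-1$ rounds, then act arbitrarily until time $N$. Let $\bar P$ and $\bar Q$ be the laws of its records $(X_0,Z_{k-1})$ under $P$ and $Q_T$. Let $P_0$ be their law in the reference experiment, and $Q_0$ the product of its two marginals.

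The pairs $(\bar P,P_0)$ and $(\bar Q,Q_0)$ differ only in how the starting state of $X_1$ is drawn. It has law $K_\theta(s_T,\cdot)$ in one case and $\nu K_\theta$ in the other, where $\theta$ is the parameter governing the rounds. These laws are within a factor $e^{\pm\delta}$. Hence
$$e^{-\delta}P_0\le\bar P\le e^\delta P_0,\qquad \bar Q\le e^\delta Q_0.$$

Let $g=\log dP_0/dQ_0$. Then $\mathbb E_{P_0}g=J$, and $\mathbb E_{P_0}g^-\le1/e$ because $x\log(1/x)\le 1/e$. Theorem 1, data processing and the Donsker–Varadhan inequality give
$$\begin{aligned}
\mathbb E^{\pi^+}R_{T,N}&\ge\mathbb E_{\bar P}\,g-\log\mathbb E_{\bar Q}\,e^g\\
&\ge e^{-\delta}J-\frac{e^\delta-e^{-\delta}}{e}-\delta\ \ge\ J-\delta(J+2).
\end{aligned}$$
The last step uses $2\sinh\delta\le e\delta$ on $[0,1]$.

**Step 3: Conclusion.** By Theorem 1 and (5),
$$G_T(\hat\pi)\ge\mathbb E^{\pi^+}R_{T,N}-\eta\ge G_T(\pi)-C\gamma_N/k-\delta(\gamma_T+2)-\eta.$$
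Take the supremum over $\pi$. In BED, replace each recovery by giving $\pi$ a fictitious initial state drawn from $\nu$. This takes no steps, and the argument holds with $C=1$ and $\delta=0$. ∎

For the corollary, fix $m\ge2$ and $\delta$, and set $T=\lfloor N/m\rfloor$. For large $N$ we have $k\ge m-1$. Since $G_N\ge G_T$,
$$\frac{G_N(\pi_N)}{\gamma_N}\ge\frac{\gamma_T}{\gamma_N}-\frac C{m-1}-\delta\Big(1+\frac2{\gamma_N}\Big)-\frac{\eta}{\gamma_N}.$$
The sequence $\gamma_N$ is nondecreasing and eventually positive. Let $m\to\infty$ and $\delta\to0$ sufficiently slowly with $N$. ∎

### B.4 Proof of Theorem 4

**Step 1: Two priors with the same predictions.** We define priors on a distribution $w$ over $[n]$. Under $\Pi_m$, $w$ is the empirical distribution of $m$ independent uniform letters. Under $\Pi_\infty$, $w$ is uniform. Let $V_m$ be the marginal law of $N$ samples from $w$.

Sampling under $\Pi_m$ amounts to choosing $N$ indices uniformly from $[m]$. With $x=1/m$, a given pattern of equalities with $\ell$ blocks has probability
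$$x^{N-\ell}\prod_{i=1}^{\ell-1}(1-ix).$$
Different blocks receive independent uniform letters. So $V_m$ is a polynomial in $1/m$ of degree at most $N-1$, whose value at zero is $V_\infty$. For an integer $B\ge2$, Lagrange interpolation at $m=B,\dots,B^N$ gives
$$V_\infty=\sum_{j=1}^Nc_jV_{B^j},\qquad c_j=\prod_{l\in[N]\setminus\{j\}}\frac1{1-B^{l-j}},\qquad\sum_jc_j=1.$$
The coefficients do not depend on $n$. As $B\to\infty$, $c_N\to1$ and all the others tend to zero. Put $z=\sum_jc_j^+=1+\sum_jc_j^-$ and
$$\Pi^+=\frac1z\sum_jc_j^+\Pi_{B^j},\qquad\Pi^-=\frac1z\Big(\Pi_\infty+\sum_jc_j^-\Pi_{B^j}\Big).$$
These priors give the same law to $N$ samples. Under $\Pi^+$, $w$ has at most $B^N$ letters in its support. Under $\Pi^-$, $w$ is uniform except with probability at most $\xi=1-1/z$, and $\xi\to0$ as $B\to\infty$.

**Step 2: The environments.** There are $A$ actions, and $\theta=(w_1,\dots,w_A)$ has independent coordinates. In environment $i$, $w_i\sim\Pi^+$ and all other coordinates follow $\Pi^-$. Action $a$ returns a sample from $w_a$ with probability $\alpha=\Gamma/(N\log n)$ and a blank otherwise. Take $n$ large enough that $\alpha\le1$.

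Marginal likelihoods factor over actions. All $A$ environments therefore have identical predictions on sequences of at most $N$ transitions.

**Step 3: Information bounds.** Let $L_0$ be the likelihood when every $w_a$ is uniform. For any policy,
$$G_t=\mathbb E\log\frac{L_\theta(\tau_{0:t})}{L_0(\tau_{0:t})}-\mathbb E\log\frac{\rho(\tau_{0:t})}{L_0(\tau_{0:t})}.\tag{6}$$
The second term is a divergence and $G_t\ge0$, so the second term lies between zero and the first. The first equals $\alpha\sum_{u=0}^{t-1}\mathbb E\,\mathrm{KL}(w_{a_u}\|\mathrm{Unif})$. It is at most $\Gamma/N$ times the expected number of steps at which $w_{a_u}$ is nonuniform. In particular, $\gamma_N\le\Gamma$.

In environment $i$, consider always playing $i$. The first term of (6) is at least $T\alpha(\log n-N\log B)$. By Step 1, the second is the same as for an action with prior $\Pi^-$, so it is at most $\xi\Gamma T/N$. Thus
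$$\gamma_T\ge\frac{\Gamma T}N\Big(1-\xi-\frac{N\log B}{\log n}\Big).$$

**Step 4: Regret.** The method's policy and its first $T$ actions have the same law in all $A$ environments. Some action $i$ is therefore played at most $T/A$ times in expectation. In environment $i$, all other coordinates are uniform except with probability at most $A\xi$. The method's expected information gain there is at most $(\Gamma T/N)(1/A+A\xi)$. Choose $A$, then $B$, then $n$ sufficiently large. ∎

**Remark.** Adding an uninformative reset action changes none of these bounds. Alternatively, apply the construction with $N=T$ and add a counter that freezes the environment after $T$ steps. The predictions then agree at *every* length, the total information is at most $\Gamma$, and the regret is at least $(1-\epsilon)\Gamma$. So Theorem 3 needs some condition such as recoverability.

### B.5 Proof of Theorem 5

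**Step 1: Construction.** Choose the informative action uniformly. For each action $a$, independently partition the grid $[b]\times[n]$ into $n$ cells of size $b$. For the informative action, the partition is uniform among those whose cells each lie within one row. For the others, it is uniform among those whose cells each meet every row once. Label the cells by a uniform bijection with $[n]$, and let $f_a(x,y)$ be the label of the cell containing $(x,y)$. These choices specify a BAMDP.

In this BAMDP, $\theta$ is uniform on $[n]$ and only the first action $a$ matters. The states are
$$s_1=(a,x),\qquad s_{j+1}=(a,x,y,j)\ \ (1\le j\le K),\qquad s_u=\theta\ \ (u\ge K+2).$$
Here $(x,y)$ is uniform on $f_a^{-1}(\theta)$, sampled one coordinate at a time. At a state $(a,x)$ incompatible with $\theta$, let $y$ be uniform. Every terminal state leads to the terminal state $\theta$. This defines a stationary Markov kernel.

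For the informative action, $x$ is a uniformly distributed function of $\theta$. For the others it is independent of $\theta$. This proves (a). With exploring starts, $b_{1:K+2}$ is a point mass at $\theta$, so (3) proves (c).

**Step 2: Simulating queries.** Marginally over $\theta$, the pair $(x,y)$ is uniform. Predictions of $s_1,\dots,s_{K+1}$ therefore do not depend on $f$.

Consider a prediction of a later state. If one of $s_2,\dots,s_{K+1}$ is visible, at most one evaluation of $f$ determines the answer. If none is visible, they lie in a masked run of length at least $K$, so $s_1$ is masked too. The answer then uses only the uniform law of $\theta$. Each query thus costs at most one evaluation.

**Step 3: Collisions.** Generate labels lazily. For each action take a uniform ordering of $[n]$, and give the next label to each newly queried cell. Compare this with an ideal oracle that gives the next label to each newly queried *point*. We may assume $q\le n$, since the bound is otherwise trivial.

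The two runs agree unless the ideal run queries two distinct points of one cell. The ideal run is independent of the partitions and of the informative action, so it succeeds with probability at most $1/A$. Two fixed points share a cell with probability at most $\max\{(b-1)/(n-1),1/n\}\le b/n$. A union bound over pairs proves (b). ∎

### B.6 Proof of Theorem 6

Let
$$X=\sum_{u=T+1}^N\log\frac{\rho(s_u\mid h_{T:u})}{\rho_-(s_u\mid h_{T:u})}.$$
Subtracting the definitions gives the stated identity with $E=\mathbb EX$. The term $\Delta$ is a sum of expected divergences and is nonnegative.

Let $\mathbb E_\mu$ denote expectation when the suffix is a new episode of $\sigma$ from $\mu$. Then $\mathbb E_\mu X=\varepsilon$ and $\mathbb E_\mu e^{-X}\le1$. The function $\psi(x)=x+e^{-x}-1$ is convex and nonnegative, and $\mathbb E_\mu\psi(X)\le\varepsilon$.

For any $\pi$, the law of $s_T$ given $\theta$ is a mixture of transition kernels, so it is at most $W\mu$. Since $\sigma$ is restarted, the law of the suffix is at most $W$ times its law in a new episode. By Jensen's inequality,
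$$\psi(E)\le\mathbb E\,\psi(X)\le W\varepsilon.$$
Finally, $\psi(x)\ge x^2/(2+|x|)$. For $x\le0$ this follows from Taylor's formula, and for $x\ge0$ from $e^{-x}\ge(2-x)/(2+x)$. This inequality also shows that $X$ is integrable. Solving $E^2\le W\varepsilon(2+|E|)$ gives $|E|\le\beta$. The last claim follows from Theorem 1. ∎

### B.7 Proof of Theorem 7

Let $Q$ be the law of the observed process and the seed when $(\theta,x_T)$ is redrawn from $p\otimes\mathrm{Unif}(\mathcal X)$ at time $T$. As in B.1, $\mathbb E R_{T,N}$ is the divergence of $P$ from $Q$ on $\mathcal F_N$.

Under both laws, the continuation is generated from $(U,\tau_{0:T},\theta,x_T)$ by the same kernel. Data processing and the chain rule give
$$\mathbb E R_{T,N}\le G_T(\pi)+\mathbb E\,\mathrm{KL}\big(P(x_T\in\cdot\mid\theta,U,\tau_{0:T})\,\|\,\mathrm{Unif}\big)\le G_T(\pi)+\log|\mathcal X|.$$

Now follow any $\pi$ by a restart of the probe. As $N\to\infty$, $\mathbb E R_{T,N}$ increases to the divergence on $\mathcal F_\infty$. By (iv), some function $F$ of the infinite suffix equals the redrawn parameter almost surely under $Q$. The true law of $(\theta,x_T)$ is absolutely continuous with respect to $p\otimes\mathrm{Unif}$, so the same function equals $\theta$ almost surely under $P$.

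The statistic $(F,\tau_{0:T})$ therefore has the joint law of $(\theta,\tau_{0:T})$ under $P$, and the product of its marginals under $Q$. By data processing, $\lim_N\mathbb E R_{T,N}\ge G_T(\pi)$. Combining the two bounds as in Step 4 of B.2 completes the proof. ∎
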